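# A VARIABLE METRIC METHOD FOR NONLINEAR MONOTONE EQUATIONS WITH A GLOBAL RATE GOVERNED BY SINGULAR VALUES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear equation is easier to solve when the singular values of its matrix decay. We show that this remains true for nonlinear monotone equations, globally and without differentiability. Let \(F:\mathbb R^n\to\mathbb R^n\) be monotone and Lipschitz continuous, with a zero within a known distance \(R\) of the initial point. Let \(L_{j+1}\) be the Lipschitz constant that remains when the best \(j\) directions are removed from the values of \(F\). We give a deterministic variable metric method that reduces the restricted gap function to \(\varepsilon\) in
\[
O\Big(1+\min_j\big\{j\log(2+L_1R^2/\varepsilon)+L_{j+1}R^2/\varepsilon\big\}\Big)
\]
iterations. Each iteration uses at most one value of \(F\) and \(O(n^2)\) exact arithmetic operations. The method knows neither the numbers \(L_j\) nor the directions. Up to the logarithm, every deterministic method needs this many evaluations already for linear equations with the same singular value bounds. For gradient mappings, a line search gives an accelerated rate of the same kind.

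## 1. Introduction

We study the equation
\[
F(x)=0,\tag{1.1}
\]
where \(F:\mathbb R^n\to\mathbb R^n\) is Lipschitz continuous and monotone, that is, \(\langle F(x)-F(y),x-y\rangle\ge0\) for all \(x,y\). Only values of \(F\) are available. Throughout, we are given a point \(x_0\) and a number \(R>0\) such that some solution \(x^*\) satisfies \(\|x^*-x_0\|\le R\). Our main measure of accuracy is the restricted gap function
\[
\operatorname{Gap}(x)=\max_{\|u-x_0\|\le R}\langle F(u),x-u\rangle .
\]
It is nonnegative and vanishes at every solution. Bounds on residuals and distances will follow as corollaries.

Zhou and Li [20] combined the BFGS update with the hyperplane projection method of Solodov and Svaiter [17]. They proved global convergence for solvable Lipschitz monotone equations, with no merit function and no differentiability. Their theorem gives no rate, so it leaves open what a variable metric can gain under such weak assumptions.

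For linear equations the gain from using past information is well understood. A few large eigenvalues cost the conjugate gradient method only a few additional steps, and a decaying spectrum improves its rate [1, 19]. Griewank [8] proved local results of this kind for Broyden-like methods. Liu et al. [11] obtained global ones for minimization problems with a Lipschitz continuous Hessian. These results rely on linearization.

The general global bounds for (1.1) do not see the spectrum. The extragradient method has gap \(O(LR^2/N)\) after \(N\) steps, where \(L\) is the Lipschitz constant [13]. The quasi-Newton method of Jiang and Mokhtari [10] has gap \(O(\min\{N^{-1},\sqrt n\,N^{-5/4}\})\) if the Jacobian is Lipschitz continuous. Cutting plane methods need on the order of \(n\log(n/\varepsilon)\) evaluations [14, 18], and they can be run with \(O(n^2)\) work per step [9, 21]. When a small block of variables is specified in advance, a cutting plane method can be nested with a first-order method, and the two complexities then multiply [7].

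To state our results, we define the *singular values* of a Lipschitz mapping by
\[
L_j=\min_{\dim U<j}\ \sup_{x\ne y}\frac{\operatorname{dist}(F(x)-F(y),U)}{\|x-y\|},\qquad j=1,\dots,n+1,\tag{1.2}
\]
where \(U\) runs over linear subspaces. The minimum is attained by compactness. Thus \(L_1\) is the Lipschitz constant, \(L_{n+1}=0\), and for affine \(F\) we recover the usual singular values. For a nonincreasing nonnegative sequence \(\ell=(\ell_j)\) and \(t\ge0\), put
\[
\delta_\ell(t)=\max_{1\le j\le n}\big(e^{-t}\ell_1\ell_2\cdots\ell_j\big)^{1/j}.
\]
Up to constants, this is the classical expression for the entropy numbers of a diagonal operator [3]. For \(\delta>0\) we have
\[
\delta_\ell(t)\le\delta\iff\sum_j\log_+(\ell_j/\delta)\le t.\tag{1.3}
\]

Our main result, Theorem 3.5, states that \(N\) iterations of Algorithm 1 produce a point \(\bar x\) with
\[
\operatorname{Gap}(\bar x)\le \frac{CR^2}{N}\,\delta_L(cN),\tag{1.4}
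\]
where \(c,C>0\) are absolute constants. In particular:

* The gap is always at most \(CL_1R^2N^{-1}e^{-cN/n}\).
* If \(L_j\le Lj^{-a}\) with \(a>0\), then \(j!\ge(j/e)^j\) gives \(\delta_L(t)\le L(a/t)^a\). The gap is then \(O(LR^2N^{-1-a})\), independently of \(n\).
* The cost of \(j\) arbitrarily stiff and nonsmooth directions is \(j\) times a logarithm, and it is *added* to the cost of the remaining directions.

For gradient mappings we obtain (1.4) for the objective error, with \(N^2\) in place of the factor \(N\), using at most one line search per iteration. Linear examples show that both rates are optimal among deterministic methods, up to constants, when the singular values decay polynomially and the dimension is large. To our knowledge, no such rates were known for nondifferentiable nonlinear mappings.

The algorithm is a cutting plane method written in variable metric form. It dilates the space along \(F(x_k)\) as in Shor's methods [16]. It uses a log-determinant, leverage scores and deletion of cuts as in Vaidya's method [18], and it returns an accuracy certificate in the sense of [14]; see [6] for dimension-adaptive certificates. A deterministic cutting plane method with quadratic work per step already appears in [21], and we claim no priority for that feature. Determinant bounds related to Lemma 3.3 are familiar in online learning [4].

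The new point is that the method moves *slowly*. Its steps have length \(O(R/\sqrt N)\), so the observed values of \(F\) lie on a short path. Such vectors span small volumes, and the method must succeed when these volumes are small. This one argument gives both the factor \(1/N\), without any extragradient step, and the dependence on the singular values.

Section 2 presents the algorithm, and Section 3 proves (1.4). Section 4 treats symmetric equations, and Section 5 gives the lower bounds.

## 2. Algorithm

By monotonicity, every evaluation \(g_i=F(x_i)\) gives a halfspace \(\{u:\langle g_i,x_i-u\rangle\ge0\}\) that contains all solutions. We build the metric from the normals of some of these halfspaces. Fix the constants
\[
\gamma=\tfrac1{50},\quad \nu=\tfrac1{10},\quad \alpha=10^{-4},\quad \zeta=10^{-5},\quad c_0=4\cdot10^{-7}.
\]

The method keeps a base point \(z\), the set \(\mathcal J\) of iterations at which \(F\) has been evaluated, and an active subset \(\mathcal A\subseteq\mathcal J\). Each \(i\in\mathcal J\) carries a positive multiple \(p_i\) of \(g_i\) and a multiplier \(\mu_i>0\). Let \(P\) be the matrix with rows \(p_i^T\), \(i\in\mathcal A\). From the current data we define
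\[
B=I+P^TP,\qquad M=I+PP^T,\qquad \sigma_i=p_i^TB^{-1}p_i\in(0,1)\quad(i\in\mathcal A),
\]
\[
\rho=\max\Big\{1,\ \max_{i\in\mathcal A}\frac{\sigma_i}{\mu_i^2}\Big\},\qquad s_i(u)=\frac{\langle p_i,x_i-u\rangle}{h}\quad(i\in\mathcal J),
\]
where \(h\) is the step length chosen in Step 0. We also put
\[
q_i=\frac{2\sigma_i^2}{\mu_i^3}-s_i(z)\quad(i\in\mathcal A),\qquad d=M^{-1}q,\qquad \omega=(q^Td)^{1/2}.
\]
If \(\mathcal A\) is empty, then \(B=I\), \(\rho=1\), \(\omega=0\) and \(P^Td=0\).

**Algorithm 1 (variable metric method)**

**Step 0.** Given \(x_0\), \(R\) and an integer \(N\ge1\), put \(h=R/\sqrt{c_0N}\), \(z=x_0\), \(\mathcal A=\mathcal J=\emptyset\) and \(k=0\).

**Step 1 (deletion).** If \(\rho\sigma_j\le\zeta\) for some \(j\in\mathcal A\), remove one such \(j\) from \(\mathcal A\) and go to Step 5.

**Step 2 (damping).** If \(\rho>2\), choose \(j\in\mathcal A\) with \(\sigma_j/\mu_j^2=\rho\), multiply \(p_j\) by \(\sqrt{5/6}\), divide \(\mu_j\) by \(\sqrt{5/6}\), and go to Step 5.

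**Step 3 (centering).** If \(\omega>1/4\), put \(\xi=\alpha d/\omega\) and \(v=P^T\xi\), add \(\xi_i\) to \(\mu_i\) for \(i\in\mathcal A\), replace \(z\) by \(z-hv\), and go to Step 5.

**Step 4 (evaluation).** Put
\[
x_k=z-hP^Td,\qquad g_k=F(x_k).\tag{2.1}
\]
If \(g_k=0\), stop with a solution. Otherwise compute
\[
p_k=\frac{\gamma g_k}{(g_k^TB^{-1}g_k)^{1/2}},\qquad v=\nu B^{-1}p_k,\qquad \xi=-Pv.\tag{2.2}
\]
Add \(\xi_i\) to \(\mu_i\) for \(i\in\mathcal A\) and replace \(z\) by \(z-hv\). Then put \(\mu_k=\nu\) and add \(k\) to \(\mathcal A\) and \(\mathcal J\).

**Step 5.** Increase \(k\) by one. If \(k<N\), go to Step 1. Otherwise define \(\lambda_i>0\) by \(\lambda_ig_i=\mu_ip_i\), put \(\bar\lambda_i=\lambda_i/\sum_{j\in\mathcal J}\lambda_j\), and return
\[
\bar x=\sum_{i\in\mathcal J}\bar\lambda_ix_i,\qquad
\Gamma=\sum_{i\in\mathcal J}\bar\lambda_i\langle g_i,x_i-x_0\rangle+R\,\Big\|\sum_{i\in\mathcal J}\bar\lambda_ig_i\Big\|.
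\]

**Remarks.**

(i) Iteration \(0\) executes Step 4 at the initial point, so \(0\in\mathcal J\). The proof of Lemma 3.1 shows that the multipliers stay positive. Hence the algorithm is well defined.

(ii) The evaluation points depend only on the directions of the vectors \(g_k\). No merit function is evaluated.

(iii) By monotonicity,
\[
\operatorname{Gap}(\bar x)\le\max_{\|u-x_0\|\le R}\sum_{i\in\mathcal J}\bar\lambda_i\langle g_i,x_i-u\rangle=\Gamma .\tag{2.3}
\]

(iv) On entering Step 4, all \(\sigma_i\) exceed \(\zeta/2\), and their sum is \(n-\operatorname{tr}B^{-1}\le n\). Hence \(|\mathcal A|\le\min\{N,2n/\zeta+1\}\) at all times. An iteration inserts, deletes or modifies at most one row and column of \(M\), so \(M^{-1}\) can be updated in \(O(n|\mathcal A|+|\mathcal A|^2)\) operations. Moreover, \(\sigma_i=1-(M^{-1})_{ii}\) and \(B^{-1}=I-P^TM^{-1}P\). Deleted indices enter the output only through running sums. Thus the storage and the work per iteration are \(O(n\min\{n,N\})\).

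## 3. Convergence property

We assume from now on that the algorithm does not stop in Step 4, since otherwise it has found a solution. Lemmas 3.1–3.3 hold for arbitrary nonzero vectors \(g_k\). For \(u\in\mathbb R^n\) define
\[
\Phi(u)=\frac12\log\det B-\sum_{i\in\mathcal A}\frac{\sigma_i^2}{\mu_i^2}-\sum_{i\in\mathcal J}\mu_is_i(u)-\frac{\|z-u\|^2}{2h^2}-5\zeta|\mathcal A| .
\]
We call the first sum the *barrier*.

**Lemma 3.1.** *For every \(u\), each iteration increases \(\Phi(u)\) by at least \(c_0\).*

*Proof.* Unprimed quantities refer to the start of the iteration.

*Steps 1 and 2.* These steps change neither \(z\) nor any product \(\mu_ip_i\), so the terms containing \(u\) are unchanged. They replace \(B\) by \(B-\beta p_jp_j^T\), with \(\beta=1\) and \(\beta=1/6\), respectively. Write \(\sigma=\sigma_j\) and \(\theta=\beta\sigma/(1-\beta\sigma)\). Then \(\frac12\log\det B\) decreases by \(\frac12\log(1+\theta)\le\theta/2\).

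Put \(\pi_i=p_i^TB^{-1}p_j\). We have \(\pi_i^2\le\sigma_i\sigma\) and
\[
\sum_{i\in\mathcal A}\pi_i^2=p_j^TB^{-1}(B-I)B^{-1}p_j\le\sigma .
\]
For \(i\ne j\), the Sherman–Morrison formula gives \(\sigma_i'-\sigma_i=\theta\pi_i^2/\sigma\). Each such increment is at most \(\theta\sigma_i\), and their sum is at most \(\theta(1-\sigma)\). Therefore
\[
\sum_{i\in\mathcal A,\ i\ne j}\frac{(\sigma_i')^2-\sigma_i^2}{\mu_i^2}\le\rho(2+\theta)\theta(1-\sigma).\tag{3.1}
\]

In Step 1 we have \(\sigma\le\rho\sigma\le\zeta\), \(\theta(1-\sigma)=\sigma\) and \(\theta\le2\zeta\). So (3.1) is at most \(3\zeta\). The barrier term of \(j\) disappears, and \(\Phi\) increases by at least \(5\zeta-3\zeta-\zeta=\zeta\).

In Step 2 the barrier term of \(j\) changes from \(\rho\sigma\) to \(\rho\sigma(1-\beta)^3(1+\theta)^2\). Add (3.1) and use \((1+\theta)(1-\beta\sigma)=1\). The change of the whole barrier is at most
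\[
\rho(1+\theta)^2\big[\sigma(1-\beta)^3+1-\sigma-(1-\beta\sigma)^2\big]
\le\rho(1+\theta)^2\sigma(-\beta+3\beta^2)\le-\frac{\rho\theta}{2}.
\]
Here \(\rho>2\), and \(\rho\sigma>\zeta\) because Step 1 was not executed. Thus \(\Phi\) increases by at least
\[
\frac{(\rho-1)\theta}2\ge\frac{\rho\theta}4\ge\frac{\rho\sigma}{24}>\frac{\zeta}{24}>c_0 .
\]

*Steps 3 and 4.* In these steps \(\mu_i^2\ge\sigma_i/2>\zeta/4\) for all \(i\in\mathcal A\). Direct calculation gives
\[
\|\xi\|^2+\|v\|^2=\begin{cases}\alpha^2&\text{in Step 3},\\ \nu^2\gamma^2&\text{in Step 4}.\end{cases}\tag{3.2}
\]
In Step 3, \(|\xi_i|\le\alpha\le\mu_i/4\). In Step 4, \(|\xi_i|\le\nu\gamma\sqrt{\sigma_i}\le\mu_i/4\). In particular, the multipliers stay positive. Since \((1+t)^{-2}\le1-2t+5t^2\) for \(|t|\le1/4\), and \(\rho\le2\), we obtain
\[
\sum_{i\in\mathcal A}\frac{\sigma_i^2}{(\mu_i+\xi_i)^2}-\sum_{i\in\mathcal A}\frac{\sigma_i^2}{\mu_i^2}\le-\sum_{i\in\mathcal A}\frac{2\sigma_i^2}{\mu_i^3}\xi_i+20\|\xi\|^2.\tag{3.3}
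\]

In Step 3 we have \(v=\sum_i\xi_ip_i\). Expanding the square shows that the two terms of \(\Phi\) containing \(u\) change in total by \(-\sum_i\xi_is_i(z)-\|v\|^2/2\). By (3.2) and (3.3), \(\Phi\) increases by at least
\[
\xi^Tq-20\alpha^2=\alpha\omega-20\alpha^2\ge\frac\alpha4-20\alpha^2>c_0 .
\]

In Step 4 we have \(v=\nu p_k+\sum_i\xi_ip_i\), so the same two terms change by
\[
-\sum_i\xi_is_i(z)-\nu s_k(z)-\frac{\|v\|^2}2 .
\]
Since \(PB^{-1}=M^{-1}P\), formulas (2.1) and (2.2) give
\[
\xi^Tq=-\nu\langle p_k,P^Td\rangle=\nu s_k(z).
\]
Hence the first-order terms here and in (3.3) cancel, and what remains costs at most \(20\nu^2\gamma^2\). Adding \(p_kp_k^T\) to \(B\) multiplies \(\det B\) by \(1+\gamma^2\) and increases no old \(\sigma_i\). The new barrier term is at most \(\gamma^4/\nu^2\). Thus \(\Phi\) increases by at least
\[
\tfrac12\log(1+\gamma^2)-20\nu^2\gamma^2-\gamma^4/\nu^2-5\zeta>5\cdot10^{-5}>c_0 .\qquad\square
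\]

**Lemma 3.2.** *If \(i,k\in\mathcal J\) and \(i<k\), then \(\|x_k-x_i\|\le h(k-i)\).*

*Proof.* By (3.2), the base point moves by at most \(h/2\) in each iteration. In Step 4, \(\|P^Td\|^2\le d^TMd=\omega^2\le1/16\), so the evaluation point lies within \(h/4\) of the current base point. Hence \(\|x_k-x_i\|\le h/2+h(k-i)/2\). \(\square\)

We now fix the remaining constants:
\[
b=(c_0/6)^{3/2},\qquad c=c_0/8,\qquad C=\frac{16e}{b^2c_0}.
\]
Let \(\operatorname{vol}(v_1,\dots,v_m)\) be the square root of the Gram determinant of \(v_1,\dots,v_m\). For a family \((w_i)\) and an index set \(S\), we write \(\operatorname{vol}(w_S)\) for the volume of the corresponding subfamily, with \(\operatorname{vol}(w_\emptyset)=1\). Expansion in principal minors gives
\[
\det\Big(I+\sum_iw_iw_i^T\Big)=\sum_S\operatorname{vol}(w_S)^2.\tag{3.4}
\]

**Lemma 3.3.** *At termination, choose any numbers \(r_i>0\) and put \(w_i=hg_i/r_i\) for \(i\in\mathcal J\). Suppose that every \(S\subseteq\mathcal J\) with \(m=|S|\ge1\) satisfies*
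\[
\operatorname{vol}(w_S)^2\le e^{c_0N/2}\,(bN/m)^{2m}.\tag{3.5}
\]
*Then*
\[
\sum_{i\in\mathcal J}\lambda_i\big(\langle g_i,x_i-u\rangle-r_i\big)\le0\qquad\text{whenever }\|u-x_0\|\le R.
\]

*Proof.* Let \(D=\det(I+\sum_{i\in\mathcal J}w_iw_i^T)\). There are at most \(N^m/m!\) subsets of size \(m\), and \(m^m\ge m!\). So (3.4) and (3.5) give
\[
D\le e^{c_0N/2}\sum_{m\ge0}\Big(\frac{(b^{2/3}N)^m}{m!}\Big)^3\le e^{c_0N/2+3b^{2/3}N}=e^{c_0N}.\tag{3.6}
\]

Write \(p_i=t_iw_i\) with \(t_i>0\), so that \(\mu_it_i=\lambda_ir_i/h\). By (3.4), the function
\[
V(y)=\frac12\log\det\Big(I+\sum_{i\in\mathcal A}e^{2y_i}w_iw_i^T\Big)
\]
is half the logarithm of a nonnegative combination of exponentials of linear functions. It is therefore convex. At \(y_i=\log t_i\) its value is \(\frac12\log\det B\) and its partial derivatives are the \(\sigma_i\). Since \(V(0)\le\frac12\log D\), it follows that
\[
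\frac12\log\det B\le\frac12\log D+\sum_{i\in\mathcal A}\sigma_i\log t_i .
\]
Because \(\sigma_i<1\) and \(\log t\le t^{2/3}\),
\[
\sigma_i\log t_i\le(\sigma_it_i)^{2/3}=\Big(\frac{\sigma_i^2}{\mu_i^2}\Big)^{1/3}(\mu_it_i)^{2/3}\le\frac{\sigma_i^2}{\mu_i^2}+\frac{\lambda_ir_i}h .
\]
Together with (3.6), this shows that the final value of \(\Phi\) satisfies
\[
\Phi(u)\le\frac{c_0N}2-\frac1h\sum_{i\in\mathcal J}\lambda_i\big(\langle g_i,x_i-u\rangle-r_i\big).
\]
The initial value is \(-\|x_0-u\|^2/(2h^2)\ge-c_0N/2\). By Lemma 3.1, the final value is at least \(c_0N/2\). The assertion follows. \(\square\)

The next lemma bounds volumes by distances to subspaces. Estimates of this type are used in approximation theory; see [5].

**Lemma 3.4.** *Let \(\ell_1\ge\dots\ge\ell_n\ge0\), and let \(U_1,\dots,U_n\) be subspaces with \(\dim U_j<j\). Suppose that vectors \(v_1,\dots,v_m\) and numbers \(d_i\ge0\) satisfy \(\operatorname{dist}(v_i,U_j)\le\ell_jd_i\) for all \(i,j\). Then, for every \(t\ge0\),*
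\[
\operatorname{vol}(v_1,\dots,v_m)^2\le e^{4t}\big(2e\,\delta_\ell(t)^2\big)^m\prod_{i=1}^md_i^2 .
\]

*Proof.* The volume is zero if \(m>n\) or if some \(d_i=0\). Otherwise we rescale so that all \(d_i=1\). Let \(a_1\ge\dots\ge a_m\) be the singular values of the matrix with columns \(v_i\). The Eckart–Young theorem gives
\[
\sum_{i\ge j}a_i^2\le\sum_{i=1}^m\operatorname{dist}(v_i,U_j)^2\le m\ell_j^2 .
\]
Taking \(j=\lceil i/2\rceil\), we obtain \(a_i^2\le(2m/i)\ell_{\lceil i/2\rceil}^2\). Now \(\prod_{i\le m}(2m/i)\le(2e)^m\), and
\[
\prod_{i=1}^m\ell_{\lceil i/2\rceil}=(\ell_1\cdots\ell_{\lceil m/2\rceil})(\ell_1\cdots\ell_{\lfloor m/2\rfloor})\le e^{2t}\delta_\ell(t)^m .
\]
Since the volume equals \(\prod_ia_i\), the lemma is proved. \(\square\)

We can now prove the main theorem.

**Theorem 3.5.** *Let \(F\) be monotone and Lipschitz continuous, with singular values (1.2). Suppose that \(F(x^*)=0\) for some \(x^*\) with \(\|x^*-x_0\|\le R\). Then, for every \(N\ge1\), Algorithm 1 either finds a solution or returns \(\bar x\) and \(\Gamma\) with*
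\[
\operatorname{Gap}(\bar x)\le\Gamma\le\frac{CR^2}{N}\max_{1\le j\le n}\big(e^{-cN}L_1L_2\cdots L_j\big)^{1/j}.
\]

*Proof.* Put \(\delta=\delta_L(cN)\). It is positive because \(F(x_0)\ne F(x^*)\). We apply Lemma 3.3 with
\[
r_i=r=C\delta R^2/N=Cc_0\delta h^2 .
\]

Let \(S=\{k_1<\dots<k_m\}\subseteq\mathcal J\). Define
\[
v_1=F(x_{k_1})-F(x^*),\qquad d_1=\|x_{k_1}-x^*\|,
\]
and, for \(i\ge2\),
\[
v_i=F(x_{k_i})-F(x_{k_{i-1}}),\qquad d_i=\|x_{k_i}-x_{k_{i-1}}\| .
\]
Passing to successive differences preserves volume, so \(\operatorname{vol}(g_S)=\operatorname{vol}(v_1,\dots,v_m)\). By Lemma 3.2 and \(R=h\sqrt{c_0N}\le hN\),
\[
\sum_id_i\le R+hN\le2hN,\qquad\text{hence}\qquad\prod_id_i\le(2hN/m)^m .
\]
Apply Lemma 3.4 with the minimizing subspaces in (1.2) and \(t=cN\). It gives
\[
\operatorname{vol}(w_S)^2\le e^{4cN}\Big(\frac{2\sqrt{2e}\,\delta h^2}{r}\cdot\frac Nm\Big)^{2m}.
\]
Since \(4c=c_0/2\) and \(2\sqrt{2e}/(Cc_0)\le b\), condition (3.5) holds. Lemma 3.3 and (2.3) now give \(\operatorname{Gap}(\bar x)\le\Gamma\le r\). \(\square\)

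Because \(\Gamma\) is computed by the algorithm, a prescribed accuracy can be reached without knowing the \(L_j\). For \(\eta>0\) put
\[
T(\eta)=1+\min_{0\le j\le n}\Big\{j\log\Big(2+\frac{L_1}\eta\Big)+\frac{L_{j+1}}\eta\Big\}.
\]

**Corollary 3.6.** *Under the assumptions of Theorem 3.5, repeated runs of Algorithm 1 achieve the following, with absolute implied constants.*

*(i) A point with gap at most \(\varepsilon\) is found in \(O(T(\varepsilon/R^2))\) iterations.*

*(ii) If \(F\) is strongly monotone with a known modulus \(\eta>0\), a point within distance \(\varepsilon\) of \(x^*\) is found in \(O(T(\eta)\log(2+R/\varepsilon))\) iterations.*

*(iii) A point with \(\|F(x)\|\le\varepsilon\) is found in \(O(T(\varepsilon/R)\log(2+L_1R/\varepsilon))\) iterations.*

*Proof.* (i) Run the algorithm with \(N=1,2,4,\dots\) until \(\Gamma\le\varepsilon\). Fix \(j\) and let \(\delta=\max\{L_{j+1},\varepsilon/R^2\}\). By (1.3), \(\delta_L(cN)\le\delta\) once \(cN\ge j\log(2+L_1R^2/\varepsilon)\). If also \(N\ge C\delta R^2/\varepsilon\), then \(\Gamma\le\varepsilon\).

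(ii) Strong monotonicity, convexity of the squared norm and (2.3) give \(\eta\|\bar x-x^*\|^2\le\Gamma\). So the procedure in (i), with tolerance \(\eta R^2/4\), gives \(\|\bar x-x^*\|\le R/2\) in \(O(T(\eta))\) iterations. Restart from \(\bar x\) with radius \(R/2\), and repeat.

(iii) Put \(\eta=\varepsilon/(2R)\). The mapping \(F(x)+\eta(x-x_0)\) is strongly monotone with modulus \(\eta\), and its singular values are at most \(L_j+\eta\). Its zero \(x_\eta\) satisfies \(\langle x_\eta-x_0,x^*-x_\eta\rangle\ge0\) by monotonicity. Hence \(\|x_\eta-x_0\|\le R\) and \(\|F(x_\eta)\|\le\varepsilon/2\). Apply (ii) to this mapping, and test \(\|F(\bar x)\|\le\varepsilon\) after each restart. The test succeeds once \(\|\bar x-x_\eta\|\le\varepsilon/(2L_1)\). \(\square\)

**Example.** Consider a discretized two-point boundary value problem \(Au+G(u)=0\), where \(A=(n+1)^2\operatorname{tridiag}(-1,2,-1)\) and \(G\) is monotone with Lipschitz constant \(\kappa\ge1\). The \(j\)-th smallest eigenvalue of \(A\) is at least \(j^2\). In the variable \(x=A^{1/2}u\) the equation becomes
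\[
F(x)=x+A^{-1/2}G(A^{-1/2}x)=0 .
\]
This mapping is strongly monotone with modulus \(1\), and \(L_j\le1+\kappa/j\). Therefore
\[
\sum_j\log_+\frac{L_j}{2\sqrt\kappa}\le\sum_j\log_+\frac{\sqrt\kappa}{j}\le\sqrt\kappa .
\]
By (1.3) and Theorem 3.5, the radius is halved in \(O(\sqrt\kappa)\) iterations, on every mesh and with no differentiability of \(G\). The standard extragradient bound is \(O(\kappa)\).

## 4. Symmetric equations

Suppose now that \(F=\nabla f\) for a convex function \(f\). Values of \(f\) will not be needed. In place of (1.2) we use the analogue of the Courant–Fischer formula:
\[
K_j=\min_{\dim U<j}\ \sup_{x\in\mathbb R^n,\ 0\ne v\perp U}\frac{\langle F(x+v)-F(x),v\rangle}{\|v\|^2},\qquad j=1,\dots,n.\tag{4.1}
\]
Clearly \(K_j\le L_j\). Let \(U_j\) be a minimizing subspace.

**Lemma 4.1.** *For all \(x,y\) and \(j\),*
\[
\operatorname{dist}(F(y)-F(x),U_j)^2\le2K_j\big(f(y)-f(x)-\langle F(x),y-x\rangle\big).
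\]

*Proof.* The convex function \(\varphi=f-\langle F(x),\cdot\rangle\) is minimized at \(x\). Let \(v\) be the projection of \(\nabla\varphi(y)=F(y)-F(x)\) onto \(U_j^\perp\). For every \(s>0\), integration of (4.1) gives
\[
\varphi(x)\le\varphi(y-sv)\le\varphi(y)-(s-K_js^2/2)\|v\|^2 .
\]
Take \(s=1/K_j\), or let \(s\to\infty\) if \(K_j=0\). \(\square\)

We add a line search between the center and the best point found so far. This device is known from geometric descent methods; see [2].

**Algorithm 2.** Choose \(\tau\ge0\) and put \(y=x_0\). Run Algorithm 1 with the following change in Step 4. After computing \(x_k\), find \(y_k\) on the segment \([y,x_k]\) such that
\[
\langle F(y_k),y_k-y\rangle\le0,\qquad\langle F(y_k),x_k-y_k\rangle\ge-\tau .\tag{4.2}
\]
Use \(g_k=F(y_k)\), and replace \(y\) by \(y_k\). The functions \(s_i\) are still defined with the points \(x_i\). Return the final \(y\).

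To satisfy (4.2), consider the continuous nondecreasing function \(\psi(s)=\langle F(y+s(x_k-y)),x_k-y\rangle\). Take \(s=0\) if \(\psi(0)\ge-\tau\), and \(s=1\) if \(\psi(1)\le0\). Otherwise take any \(s\) with \(-\tau\le\psi(s)\le0\). For \(\tau=0\) this is an exact line search. Since \(y\) lies in the convex hull of the points \(x_i\), Lemma 3.2 gives \(\|x_k-y\|\le hN\). For \(\tau>0\), bisection therefore needs \(O(\log(2+L_1R^2N/\tau))\) values of \(F\).

**Theorem 4.2.** *Let \(f\) be convex with Lipschitz continuous gradient \(F\), and let \(x^*\) be a minimizer with \(\|x^*-x_0\|\le R\). Then, for every \(N\ge1\), the output \(y\) of Algorithm 2 satisfies*
\[
f(y)-f(x^*)\le\max\Big\{2\tau,\ \frac{CR^2}{N^2}\,\delta_K(cN)\Big\}.
\]

*Proof.* We may assume that no \(g_k\) vanishes. Then \(K_1>0\) by Lemma 4.1. Put \(t=cN\), \(\delta=\delta_K(t)\) and \(\Delta_k=f(y_k)-f(x^*)\). By convexity and (4.2), the numbers \(\Delta_k\) are nonincreasing. Let \(\Delta\) be the last of them, and suppose that
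\[
\Delta>2\tau,\qquad \Delta>C\delta R^2/N^2=Cc_0\delta h^2/N.\tag{4.3}
\]
Take \(r_k=\Delta_k/2\). Convexity and (4.2) give
\[
\langle g_k,x_k-x^*\rangle\ge\Delta_k-\tau>r_k\qquad(k\in\mathcal J).
\]
This contradicts Lemma 3.3 once we verify (3.5).

Lemma 4.1 with \(x=x^*\) gives \(\operatorname{dist}(g_k,U_j)^2\le2K_j\Delta_k\). For consecutive elements \(i<k\) of \(\mathcal J\), Lemma 4.1 and the first condition in (4.2) give
\[
\operatorname{dist}(g_k-g_i,U_j)^2\le2K_j(\Delta_i-\Delta_k).
\]
By the triangle and Cauchy–Schwarz inequalities, arbitrary \(i<k\) in \(\mathcal J\) therefore satisfy
\[
\operatorname{dist}(g_k-g_i,U_j)^2\le2K_j(k-i)(\Delta_i-\Delta_k).
\]

Let \(S=\{k_1<\dots<k_m\}\). Put \(n_1=1\), \(a_1=1/\Delta_{k_1}\) and \(d_1^2=2\Delta_{k_1}\). For \(i\ge2\), put
\[
n_i=k_i-k_{i-1},\qquad a_i=\frac1{\Delta_{k_i}}-\frac1{\Delta_{k_{i-1}}},\qquad d_i^2=2n_i(\Delta_{k_{i-1}}-\Delta_{k_i}).
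\]
Then \(\sum_in_i\le N\) and \(\sum_ia_i\le1/\Delta\). By telescoping and the arithmetic–geometric mean inequality,
\[
\prod_{i=1}^m\frac{d_i^2}{\Delta_{k_i}^2}=\frac{\Delta_{k_1}}{\Delta_{k_m}}\prod_{i=1}^m2n_ia_i\le\frac{\Delta_0}\Delta\Big(\frac{2N}{m^2\Delta}\Big)^m .
\]
Apply Lemma 3.4 to \(g_{k_1}\) and the successive differences \(g_{k_i}-g_{k_{i-1}}\), with \(\ell_j=\sqrt{K_j}\). Since \(\delta_\ell(t/2)^2=\delta\), we obtain from (4.3) that
\[
\operatorname{vol}(w_S)^2\le e^{2t}\,\frac{\Delta_0}\Delta\Big(\frac{16e\,\delta h^2N}{m^2\Delta}\Big)^m\le e^{2t}\,\frac{\Delta_0}\Delta\Big(\frac{bN}m\Big)^{2m}.
\]
Finally, \(\Delta_0\le K_1R^2/2\le e^t\delta R^2\). Also \(C\ge2/c^2\), so \(N^2/C\le t^2/2\le e^t\). Hence \(\Delta_0/\Delta\le e^{2t}\). As \(4t=c_0N/2\), condition (3.5) holds, and the proof is complete. \(\square\)

**Corollary 4.3.** *Under the assumptions of Theorem 4.2, suppose that*
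\[
\langle F(x)-F(x'),x-x'\rangle\le\langle H(x-x'),x-x'\rangle\qquad\text{for all }x,x',
\]
*where \(H\) is a symmetric positive semidefinite matrix that need not be known. Then*
\[
f(y)-f(x^*)\le\max\Big\{2\tau,\ \frac Cc\cdot\frac{\operatorname{tr}(H)\,R^2}{N^3}\Big\}.
\]

*Proof.* By (4.1), \(K_j\) is at most the \(j\)-th largest eigenvalue of \(H\), and hence at most \(\operatorname{tr}(H)/j\). Thus \(\delta_K(t)\le\operatorname{tr}(H)/t\). \(\square\)

## 5. Lower bounds

We compare these rates with what is possible for linear equations. The argument is the resisting oracle of Nemirovski [12], and the quadratic is a variant of Nesterov's example [15]. We include the proof in order to keep track of the rank.

**Theorem 5.1.** *Let \(\ell_1\ge\dots\ge\ell_n\ge0\) and \(n\ge2N+4\). Consider any deterministic method that uses at most \(N\) values of \(F\) and returns a point \(\hat x\).*

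*(i) There is an affine monotone \(F\) with \(L_j\le\ell_j\) for all \(j\) and a zero within \(R\) of \(x_0\), such that*
\[
\operatorname{Gap}(\hat x)\ge\frac{\ell_{N+2}R^2}{4(N+2)} .
\]

*(ii) There is a convex quadratic \(f\) with \(K_j\le\ell_j\) for all \(j\) and a minimizer within \(R\) of \(x_0\), such that for \(F=\nabla f\),*
\[
f(\hat x)-\min f\ge\frac{\ell_{N+2}R^2}{8(N+2)^2}.
\]

*Proof.* Assume \(x_0=0\). Put \(\ell=\ell_{N+2}\), and let \(m\) be the even number in \(\{N+1,N+2\}\). We use mappings
\[
F(x)=V(AV^Tx-\beta e_1),
\]
where \(A\) is a tridiagonal \(m\times m\) matrix with \(\|A\|\le\ell\), and \(V\) has orthonormal columns \(v_1,\dots,v_m\). The linear part has rank at most \(N+2\), so \(L_j\le\ell_j\) for all \(j\).

List the evaluation points, followed by repetitions of the output, as \(u_1,\dots,u_m\). When \(u_k\) is known, choose a unit vector \(v_k\) orthogonal to \(u_1,\dots,u_k,v_1,\dots,v_{k-1}\). This is possible because \(n\ge2m\). The entries of \(V^Tu_k\) vanish from position \(k\) onward, so \(F(u_k)\) depends only on \(v_1,\dots,v_k\). The construction is therefore consistent, and \(y=V^T\hat x\) has \(y_m=0\).

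(i) Let \((Aw)_j=\frac\ell2(w_{j+1}-w_{j-1})\), with \(w_0=w_{m+1}=0\). This matrix is skew-symmetric. Put \(a=R/\sqrt{2m}\) and \(\beta=\ell a/2\). Then \(x^*=V(0,a,\dots,0,a)^T\) is a zero of norm \(R/2\). The \(m/2\) odd-numbered entries of \(Ay-\beta e_1\) sum to \(-\beta\), so \(\|F(\hat x)\|\ge\ell R/(2m)\). For \(u=x^*+w\), skew-symmetry gives
\[
\langle F(u),\hat x-u\rangle=-\langle w,F(\hat x)\rangle .
\]
Maximizing over \(\|w\|\le R/2\) yields \(\operatorname{Gap}(\hat x)\ge\ell R^2/(4m)\).

(ii) Put \(a=R/\sqrt m\) and
\[
f(x)=\frac\ell8\Big[(w_1-a)^2+\sum_{j<m}(w_{j+1}-w_j)^2\Big],\qquad w=V^Tx .
\]
Its gradient has the required form, and \(f\) vanishes at \(V(a,\dots,a)^T\), which has norm \(R\). At \(\hat x\), the \(m\) quantities that are squared sum to \(-a\). Hence \(f(\hat x)\ge\ell a^2/(8m)=\ell R^2/(8m^2)\). \(\square\)

For \(\ell_j=Lj^{-a}\) and large \(n\), Theorem 5.1 shows that the rates \(N^{-1-a}\) and \(N^{-2-a}\) of Theorems 3.5 and 4.2 are optimal up to constants depending on \(a\). Exact line searches do not change this conclusion, because on a quadratic each one can be carried out with two evaluations.

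For a general sequence, put \(\ell_{n+1}=0\) and
\[
N_*=\min_{0\le j\le n}\{j+\ell_{j+1}R^2/\varepsilon\}.
\]

**Corollary 5.2.** *Consider the monotone mappings with \(L_j\le\ell_j\) for all \(j\) and a zero within \(R\) of \(x_0\). Gap \(\varepsilon\) can be reached for all of them with \(O\big((1+N_*)\log(2+\ell_1R^2/\varepsilon)\big)\) evaluations. Every deterministic method needs at least \(N_*/5-2\) evaluations in the worst case, even if \(F\) is known to be affine.*

*Proof.* The upper bound is Corollary 3.6(i). Suppose that \(N\) evaluations suffice for affine mappings. If \(n<2N+4\), then \(N_*\le n<2(N+2)\). Otherwise Theorem 5.1(i) gives \(\ell_{N+2}R^2/\varepsilon\le4(N+2)\), and the choice \(j=N+1\) gives \(N_*\le5(N+2)\). \(\square\)

## 6. Final remark

Given a bound on the distance to a solution, monotonicity and Lipschitz continuity suffice for a variable metric method to exploit the whole sequence of singular values. Measured by the worst-case number of evaluations that a deterministic method needs to reach a given gap, nonlinear monotone equations are at most a logarithmic factor harder than linear ones.

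We have not determined the exact size of that factor for every sequence \((\ell_j)\). Our results concern Algorithms 1 and 2 and give no rate for the BFGS update of [20]. The constants were chosen for short proofs and are far too conservative for computation, and we report no numerical experiments.

## References

[1] O. Axelsson and G. Lindskog, *On the rate of convergence of the preconditioned conjugate gradient method*, Numer. Math. 48 (1986), 499–523.

[2] S. Bubeck and Y. T. Lee, *Black-box optimization with a politician*, Proc. ICML, 2016.

[3] B. Carl and I. Stephani, *Entropy, Compactness and the Approximation of Operators*, Cambridge University Press, 1990.

[4] N. Cesa-Bianchi, A. Conconi and C. Gentile, *A second-order perceptron algorithm*, SIAM J. Comput. 34 (2005), 640–668.

[5] R. DeVore, G. Petrova and P. Wojtaszczyk, *Greedy algorithms for reduced bases in Banach spaces*, Constr. Approx. 37 (2013), 455–466.

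[6] E. Gladin, *Dimension-adaptive accuracy certificates for convex optimization*, arXiv:2610.11448, 2026.

[7] E. Gladin, A. Sadiev, A. Gasnikov, P. Dvurechensky, A. Beznosikov and M. Alkousa, *Solving smooth min-min and min-max problems by mixed oracle algorithms*, Proc. MOTOR, 2021.

[8] A. Griewank, *The local convergence of Broyden-like methods on Lipschitzian problems in Hilbert spaces*, SIAM J. Numer. Anal. 24 (1987), 684–705.

[9] H. Jiang, Y. T. Lee, Z. Song and S. C. Wong, *An improved cutting plane method for convex optimization, convex-concave games, and its applications*, Proc. STOC, 2020, 944–953.

[10] R. Jiang and A. Mokhtari, *Online learning guided quasi-Newton methods with global non-asymptotic convergence*, arXiv:2410.02626, 2024.

[11] Y. Liu, H. Zhao, Y. Xu, P. Yue and C. Fang, *Accelerated gradient algorithms with adaptive subspace search for instance-faster optimization*, arXiv:2312.03218, 2023.

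[12] A. Nemirovski, *Information-based complexity of linear operator equations*, J. Complexity 8 (1992), 153–175.

[13] A. Nemirovski, *Prox-method with rate of convergence \(O(1/t)\) for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems*, SIAM J. Optim. 15 (2004), 229–251.

[14] A. Nemirovski, S. Onn and U. G. Rothblum, *Accuracy certificates for computational problems with convex structure*, Math. Oper. Res. 35 (2010), 52–78.

[15] Yu. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, 2004.

[16] N. Z. Shor, *Minimization Methods for Non-Differentiable Functions*, Springer, 1985.

[17] M. V. Solodov and B. F. Svaiter, *A globally convergent inexact Newton method for systems of monotone equations*, in Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods, Kluwer, 1998, 355–369.

[18] P. M. Vaidya, *A new algorithm for minimizing convex functions over convex sets*, Math. Program. 73 (1996), 291–341.

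[19] R. Winther, *Some superlinear convergence results for the conjugate gradient method*, SIAM J. Numer. Anal. 17 (1980), 14–17.

[20] W.-J. Zhou and D.-H. Li, *A globally convergent BFGS method for nonlinear monotone equations without any merit functions*, Math. Comp. 77 (2008), 2231–2240.

[21] *Optimal oracle complexity across all dimensions with quadratic work per iteration*, preprint, arXiv:2612.37288, 2026.
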